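\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\e}{{\bf e}}
\renewcommand{\i}{{\bf i}}
\renewcommand{\j}{{\bf j}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The cost of the permutation]{The cost of the permutation in the
complex and bicomplex perceptron theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The perceptron theorems of Alpay, Diki and Vajiac assume that $k$ sets can be
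sent to the $k$ sectors of the plane in some order, and their learning rules
must be told this order. We show that without this information one cannot do
essentially better than to try all orders. At margin $\gamma$, the optimal
number of mistakes of a deterministic rule that maintains one complex neuron is
$(1+o(1))(k-1)!/\gamma^2$ as $\gamma k^{9/2}\to0$. For a bicomplex neuron it is
twice as large. Under the randomized strong exponential time hypothesis,
separable sets cannot be learned in time $(k!)^{1-\delta}$ times a polynomial,
and exhaustive search has the optimal exponent even for classifying only $r$ of
the sets, where $r\to\infty$ arbitrarily slowly. Finally, it is NP-hard to find
a neuron that classifies any fixed positive fraction of separable data.
\end{abstract}

\maketitle

\section{Introduction}

The convergence theorem for Rosenblatt's perceptron \cite{Ros,Nov} has a single
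hypothesis. If two subsets of the unit ball are separated by a hyperplane
through the origin with margin $\gamma$, then a separating hyperplane is found
after at most $\gamma^{-2}$ corrections. The multivalued neuron of N.~Aizenberg
and his coauthors \cite{AIPK} treats $k$ classes at once, by cutting the complex
plane into $k$ equal sectors. Its learning rules are studied in
\cite{Geo,AAV,Aiz}, and Alpay, Diki and Vajiac \cite{ADV} carried the theory
over to the bicomplex algebra.

The passage from two classes to $k$ brings in a new unknown. In
\cite[Definition 3.4]{ADV}, sets are $k$-separable if there exist a weight
vector \emph{and a permutation} such that each set is sent to the sector which
the permutation assigns to it. The bicomplex notion
\cite[Definition 4.4]{ADV} has two permutations. The learning rules of
\cite[Theorems 3.5 and 4.5]{ADV} use the desired sector of each input, so they
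have to be given the permutations. When the classes are only names, the data do
not come with this information. One would therefore like a convergence theorem
whose only hypothesis is $k$-separability. Trying the $(k-1)!$ cyclic orders in
turn gives such a theorem, and we prove that it is essentially the best one.

We know of no earlier lower bound for this problem. For real neurons that cut
space by parallel hyperplanes, a convergent algorithm allowing permuted outputs
is given in \cite{NRSS}. An unknown permutation is known to make linear
regression NP-hard \cite{PWC}. That a prescribed form of hypothesis can make
learning hard goes back to Pitt and Valiant \cite{PV} and to Angluin \cite{Ang}.
Our adversary, which discards one candidate at a time, follows Angluin's idea.
Hanneke, Livni and Moran \cite{HLM} develop the general theory for two classes,
and record that this obstruction can multiply the usual mistake bound. We show
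that it does so for the multivalued neuron, and we find the leading constant.

Running times $2^{o(k\log k)}$ are excluded for several combinatorial problems
on permutations in \cite{LMS,KG}, under the exponential time hypothesis. A
permutation version of the hitting set problem is used with the strong
hypothesis in \cite{BM}. Our time bound has the sharp constant in the exponent,
and it persists when almost all classes may be ignored. Our bound on accuracy
uses the standard scheme of decoding short lists in a Label Cover instance.
Label Cover was applied to half-spaces with noisy data in \cite{GR}; our data
are perfectly separable.

\subsection{Preliminaries: the algorithm with a known permutation}

Throughout, $k\ge3$, $\varepsilon=e^{2\pi\i/k}$ and $\theta=\pi/k$. For
$X,W\in\C^n$ we write $X\cdot W=\sum_\nu x_\nu w_\nu$. The sectors are the
convex sets
\[
S_j=\{z\ne0:\ -\theta\le\arg(\varepsilon^{-j}z)<\theta\},\qquad j\in\Z_k .
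\]
This is the setting of \cite{ADV} after the change of weights
$W\mapsto e^{-\i\theta}\overline W$. We often use $\sin\theta\ge2/k$.

\begin{definition}
A \emph{neuron} is a pair $(W,\alpha)$, where $W\in\C^n$ and $\alpha$ is a
permutation of $\Z_k$. It \emph{classifies} the example $(X,l)$ if
$X\cdot W\in S_{\alpha_l}$. Subsets $(A_l)_{l\in\Z_k}$ of the closed unit ball
are \emph{$k$-separable with margin $\gamma$} if there is a neuron with
$\|W\|\le1$ such that the open disc $D(X\cdot W,\gamma)$ lies in $S_{\alpha_l}$
for all $l$ and all $X\in A_l$.
\end{definition}

The neurons $(W,\alpha)$ and $(\varepsilon^vW,\alpha+v)$ classify the same
examples. We may thus take $\alpha$ in the set $\Pi$ of the $(k-1)!$
permutations with $\alpha_0=0$.

Suppose that $\alpha$ is given, and start from $W=0$. When $(X,l)$ is
misclassified, choose $s\ne\alpha_l$ with $X\cdot W$ in the closure of $S_s$,
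and make the correction
\begin{equation}\label{rule}
W\longleftarrow W+\xi\overline X,\qquad
\xi=\frac{\varepsilon^{\alpha_l}-\varepsilon^s}
{|\varepsilon^{\alpha_l}-\varepsilon^s|}.
\end{equation}
This is the error-correction rule, normalized and written with the bisectors of
the sectors. Novikoff's argument \cite{Nov} applies to it; compare \cite{Geo}.

\begin{theorem}\label{known}
If the sets are $k$-separable with margin $\gamma$ by a neuron $(W^*,\alpha)$,
then the rule \eqref{rule} makes at most $\gamma^{-2}$ corrections.
\end{theorem}

\begin{proof}
The function $\Re(\overline\xi z)$ is nonpositive on the closure of $S_s$ and
nonnegative on $S_{\alpha_l}$. Hence a correction increases $\|W\|^2$ by at most
$1$, and it increases $\Re(W^*\cdot\overline W)$ by
$\Re(\overline\xi X\cdot W^*)\ge\gamma$. After $M$ corrections,
$M\gamma\le\|W\|\le\sqrt M$.
\end{proof}

\subsection{Overview of our results}

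Section~\ref{bc} fixes the bicomplex notation. Section~\ref{complex} treats a
complex neuron whose permutation is unknown. There we determine the number of
mistakes (Theorem~\ref{mistakes}), which needs no hypothesis from complexity
theory, and then the exponent of the running time (Theorem~\ref{time}). We also
show that no fixed positive accuracy can be guaranteed in polynomial time unless
$\mathrm P=\mathrm{NP}$ (Theorem~\ref{accuracy}). Section~\ref{bicomplex} gives
the bicomplex versions.

\section{Bicomplex numbers and bicomplex neurons}\label{bc}

The algebra $\BC$ is obtained from $\C$ by adjoining a second imaginary unit
$\j$ that commutes with $\i$; see \cite{LSSV}. The elements
$\e_1=(1+\i\j)/2$ and $\e_2=(1-\i\j)/2$ are idempotents with sum $1$ and product
$0$. Each $\mathsf X\in\BC^n$ is uniquely $X_1\e_1+X_2\e_2$ with
$X_1,X_2\in\C^n$, and
\[
\mathsf X\cdot\mathsf W=(X_1\cdot W_1)\e_1+(X_2\cdot W_2)\e_2 .
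\]
The activation function of \cite{ADV} returns the sector of each of these two
coefficients. We add a margin to their notion of separability.

\begin{definition}
A \emph{bicomplex neuron} consists of $\mathsf W\in\BC^n$ and two permutations
$\alpha^1,\alpha^2$. It classifies $(\mathsf X,l)$ if $(W_\nu,\alpha^\nu)$
classifies $(X_\nu,l)$ for both $\nu=1,2$. The sets
$A_{l,1}\e_1\oplus A_{l,2}\e_2$ are \emph{$k$-separable with margin
$\gamma_1\e_1+\gamma_2\e_2$} if $(A_{l,\nu})_l$ is $k$-separable with margin
$\gamma_\nu$ for $\nu=1,2$.
\end{definition}

\section{The cost of the permutation in the complex case}\label{complex}

Two examples placed near the two edges of a sector can impose a linear
inequality on the weights. For $Y,U\in\C^n$ put
\[
X^\pm(Y,U)=e^{\mp\i\theta}(Y\pm\i U).
\]

\begin{lemma}\label{pair}
Let $y=\varepsilon^{-j}Y\cdot W$ and $u=\varepsilon^{-j}U\cdot W$.
\begin{enumerate}
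\item[(a)] If both numbers $X^\pm(Y,U)\cdot W$ lie in $S_j$, then $\Re u>0$.
\item[(b)] If $y$ is real and positive, $|u|\le y/k$ and $\Re u\ge\gamma>0$,
then both discs $D(X^\pm(Y,U)\cdot W,\gamma)$ lie in $S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\arg(y+\i u)\in[0,2\theta)$ and $\arg(y-\i u)\in[-2\theta,0)$.
Since $2\theta<\pi$, this gives $\Im(y+\i u)\ge0>\Im(y-\i u)$. The difference of
the two sides is $2\Re u$.

(b) A point of the disc is $\varepsilon^je^{\mp\i\theta}(y\pm\i u')$ with
$|u'-u|<\gamma$. Then $\Re u'>0$ and $|u'|<2y/k$. Therefore
$0<\pm\arg(y\pm\i u')<\arcsin(2/k)\le\theta$, and the point lies in $S_j$.
\end{proof}

\subsection{The number of mistakes}

\begin{definition}
A \emph{learning rule} is any function that assigns a neuron to each finite
sequence of examples. It makes a \emph{mistake} when the neuron assigned to the
past examples does not classify the next one. We denote by $M(k,\gamma)$ the
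least $M$ such that, in every dimension, some rule makes at most $M$ mistakes on
every sequence taken from sets that are $k$-separable with margin $\gamma$.
\end{definition}

A rule may know $\gamma$, store all examples, change its permutation at every
step, and compute for as long as it likes.

\begin{theorem}\label{mistakes}
For $k\ge3$ and $0<\gamma\le k^{-9/2}$,
\begin{equation}\label{main}
(k-1)!\,\Big(\big\lfloor(\gamma^{-1}-k^{9/2})^2\big\rfloor+1\Big)-1
\ \le\ M(k,\gamma)\ \le\
(k-1)!\,\Big(\big\lfloor\gamma^{-2}\big\rfloor+1\Big)-1 .
\end{equation}
In particular, $M(k,\gamma)=(1+o(1))(k-1)!/\gamma^2$ as $\gamma k^{9/2}\to0$.
For $\gamma=k^{-9/2}$, the lower bound $(k-1)!-1$ already holds in $\C^k$.
\end{theorem}

\begin{proof}
For the upper bound, run \eqref{rule} with each $\alpha\in\Pi$ in turn, and
restart with the next permutation after $\lfloor\gamma^{-2}\rfloor+1$ mistakes.
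By Theorem~\ref{known}, the correct permutation is never abandoned.

For the lower bound, put
\[
\lambda=k^{9/2}\gamma,\qquad T=\lfloor(1-\lambda)^2/\gamma^2\rfloor,\qquad
\rho=\sqrt{\lambda/k},\qquad b=\tfrac12\sqrt\lambda,\qquad c=\sqrt{1-\lambda}.
\]
We work in dimension $k+(k-1)!\,T$, with standard basis vectors $E_l$
($l\in\Z_k$) and $E_{\alpha,t}$ ($\alpha\in\Pi$, $1\le t\le T$). The vectors
\[
V_l^\alpha=E_l-\frac{\varepsilon^{\alpha_l}}{k}\sum_j\varepsilon^{-\alpha_j}E_j
\]
satisfy $\|V_l^\alpha\|^2=1-1/k$ and $\sum_l\varepsilon^{-\alpha_l}V_l^\alpha=0$.

We first describe the examples. Suppose that the current neuron is $(W,\alpha)$
with $\alpha\in\Pi$, and that this is the $t$-th step at which the rule uses
$\alpha$. If $t\le T$, choose $\sigma_{\alpha,t}=\pm1$ such that
$\sigma_{\alpha,t}\Re(E_{\alpha,t}\cdot W)\le0$. Set
\[
U_l=\frac b{2k}V_l^\alpha+c\,\sigma_{\alpha,t}\,\varepsilon^{\alpha_l}E_{\alpha,t},
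\]
where the last term is omitted if $t>T$. For each $l$, add the two vectors
$X^\pm(bE_l,U_l)$ to the set $A_l$. Their squared norms are at most
$4b^2+c^2=1$. By construction,
\[
\sum_l\Re(\varepsilon^{-\alpha_l}U_l\cdot W)\le0 .
\]
By Lemma~\ref{pair}(a), one of the $2k$ new examples is misclassified. We
present that example to the rule. We continue for $(k-1)!(T+1)-1$ steps, each of
which is a mistake.

It remains to show that the resulting sets are $k$-separable with margin
$\gamma$. Some $\beta\in\Pi$ has been used only $T'\le T$ times. Let
\[
W^*=\rho\sum_l\varepsilon^{\beta_l}E_l
+\sum_{t=1}^{T'}\frac\gamma c\,\sigma_{\beta,t}E_{\beta,t}.
\]
The second sum is empty when $c=0$. Since $k\rho^2=\lambda$ and
$T\gamma^2\le c^4$, we have $\|W^*\|^2\le\lambda+c^2=1$. We apply
Lemma~\ref{pair}(b) with $j=\beta_l$ to each pair in $A_l$. In all cases
$y=b\rho=k^4\gamma/2$.

If the pair was created at a step with $\alpha=\beta$, then
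$V_l^\beta\cdot W^*=0$. Thus $u=\gamma\le y/k$, as required.

If it was created at a step with $\alpha\ne\beta$, put
$\omega_j=\varepsilon^{\beta_j-\alpha_j}$ and $\mu=\frac1k\sum_j\omega_j$. Then
\begin{equation}\label{u}
u=\frac y{2k}\,(1-\overline{\omega_l}\,\mu),\qquad |u|\le\frac yk,\qquad
\Re u\ge\frac y{2k}\,(1-|\mu|).
\end{equation}
The $\omega_j$ are not all equal, because $\omega_0=1$. So at least $k-1$ pairs
of them differ, each by at least $2\sin\theta\ge4/k$. Hence
\begin{equation}\label{var}
2(1-|\mu|)\ge1-|\mu|^2=\frac1{k^2}\sum_{j<j'}|\omega_j-\omega_{j'}|^2
\ge\frac{16(k-1)}{k^4}\ge\frac8{k^3}.
\end{equation}
This gives $\Re u\ge2y/k^4=\gamma$ and completes the proof.
\end{proof}

The same examples force more than exponentially many mistakes whenever
$\gamma=o(k^{-3/2})$.

\begin{corollary}\label{large}
If $\gamma\ge k^{-7/2}$, then
$M(k,\gamma)+1\ge(3500\,k^{3/2}\gamma)^{-k/2}$, already in $\C^k$.
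\end{corollary}

\begin{proof}
Use the construction above with $\lambda=1$ and $T=0$, so that
$y=1/(2\sqrt k)$. Put $g=4k^{3/2}\gamma$, and call $\beta\in\Pi$ \emph{near}
$\alpha$ if $1-|\mu|<g$. By \eqref{u}, the sets keep margin $\gamma$ as long as
some $\beta$ is near none of the permutations used.

If $\beta$ is near $\alpha$, the identity in \eqref{var} gives an index $j'$
with $\sum_j|\omega_j-\omega_{j'}|^2<4gk$. Write
$\omega_j=\omega_{j'}\varepsilon^{d_j}$ with $|d_j|\le k/2$. Since
$|\omega_j-\omega_{j'}|\ge4|d_j|/k$, the Cauchy--Schwarz inequality yields
$\sum_j|d_j|\le kh$, where $h=k\sqrt g/2\ge1$. The integers $d_j$ determine
$\beta$, and there are at most
$2^k\binom{\lfloor kh\rfloor+k}{k}\le(4eh)^k$ choices for them. As
$(k-1)!\ge(k/(2e))^k$, we obtain
\[
M(k,\gamma)+1\ge\frac{(k-1)!}{(4eh)^k}\ge(64e^4k^{3/2}\gamma)^{-k/2}.\qedhere
\]
\end{proof}

\begin{remark}
These bounds measure the cost of keeping a \emph{single} neuron. Any two of the
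sets are separated by a real hyperplane with margin $\gamma$, so $\binom k2$
real perceptrons, one for each pair, predict the class with at most
$\binom k2\gamma^{-2}$ mistakes. The proofs also use that the next example may
depend on the current neuron, which is automatic for deterministic rules. In the
next two subsections the algorithm sees all the data in advance.
\end{remark}

\subsection{The running time}

From now on the $A_l$ are finite subsets of the unit ball with coordinates in
$\mathbb Q(\i)$, and $N$ is the length of their binary description.

\begin{definition}
Let $J\subset\Z_k$ and let $\alpha:J\to\Z_k$ be any map. We say that
$(W,\alpha)$ \emph{fits $J$} if $X\cdot W\in S_{\alpha_l}$ for all $l\in J$ and
$X\in A_l$. Given the sets and $\gamma$, the problem $\mathrm{SEP}_r$ is to
distinguish the following cases:
\begin{enumerate}
\item[(i)] the sets are $k$-separable with margin $\gamma$;
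\item[(ii)] no pair $(W,\alpha)$ fits any set $J$ of $r$ indices.
\end{enumerate}
\end{definition}

Exhaustive search solves $\mathrm{SEP}_r$ in time $k^{r-1}(N/\gamma)^{O(1)}$.
Indeed, one fixes $J$ and tries all maps $\alpha$ up to rotation. Each trial is
a linear program, whose coefficients can be rounded because of the margin. Any
learning algorithm that classifies $r$ of the sets in case (i) also solves
$\mathrm{SEP}_r$, since its output can be checked.

We use the following consequence of the randomized form of the strong
exponential time hypothesis \cite{IP}.

\smallskip
\noindent{\bf (H)} \emph{There is no $\delta>0$ for which a bounded-error
randomized algorithm decides the satisfiability of CNF formulas $\Phi$ with $m$
variables in time $2^{(1-\delta)m}|\Phi|^{O(1)}$.}

\begin{theorem}\label{time}
Let $r=r(k)\le k$ be a positive integer, computable in time $k^{O(1)}$, with
$r(k)\le r(k+1)\le r(k)+1$ and $r(k)\to\infty$. Under {\rm(H)}, there is no
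$\delta>0$ for which a bounded-error randomized algorithm solves
$\mathrm{SEP}_r$ in time
\[
k^{(1-\delta)r}\,(N/\gamma)^{O(1)} .
\]
In particular, taking $r=k$, sets that are $k$-separable with margin $\gamma$
can be neither recognized nor learned in time
$(k!)^{1-\delta}(N/\gamma)^{O(1)}$.
\end{theorem}

We first show that separability can express any monotone condition on the
permutation, in such a way that the condition survives when classes are
discarded. Let $F$ be a monotone formula, that is, a tree of AND and OR gates of
arbitrary fan-in whose leaves carry variables $x_{l,d}$ ($l,d\in\Z_k$). An OR
gate with no inputs is false. For $\alpha:J\to\Z_k$ and a node $g$, let
$g[\alpha]\in\{0,1\}$ be the value of $g$ when
\[
x_{l,d}\ \text{is false if and only if}\ l\in J\ \text{and}\ d\ne\alpha_l .
\]
We write $F[\alpha]$ for the value of the root.

\begin{lemma}\label{formula}
From a monotone formula $F$ with $s$ nodes one can compute, in time
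$(ks)^{O(1)}$, sets $A_l$ with the following properties.
\begin{enumerate}
\item[(a)] If a permutation $\beta$ satisfies $F[\beta-v]=1$ for all
$v\in\Z_k$, then the sets are $k$-separable with margin $1/(144k^3s^3)$.
\item[(b)] If $(W,\alpha)$ fits a nonempty set $J$, then
$F[\alpha-\alpha_j]=1$ for some $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each class $j$ receives its own copy of the formula. Take basis vectors $E_j$
and $E_{j,g}$, where $j\in\Z_k$ and $g$ is a node, and put $\eta=1/(6ks)$. For
every $j$ we form the following vectors, called \emph{tests}, and assign each to
a class:
\[
\begin{array}{lll}
E_j\ \text{ and }\ 2E_{j,o}-E_j & o\text{ the root}, & \text{class }j;\\[2pt]
\eta E_j+E_{j,h}-E_{j,g} & g\text{ an AND gate, }h\text{ a child of }g,
 & \text{class }j;\\[2pt]
\eta E_j+\sum_hE_{j,h}-E_{j,g} & g\text{ an OR gate with children }h,
 & \text{class }j;\\[2pt]
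\eta E_j+\zeta E_{j,g} & g\text{ a leaf }x_{l,d},\ \zeta\in\{1,\i,-\i\},
 & \text{class }j;\\[2pt]
\eta E_l+\zeta\varepsilon^dE_{j,g} & g\text{ a leaf }x_{l,d},\
 \zeta\in\{1,\i,-\i\}, & \text{class }l.
\end{array}
\]
The moduli of the coefficients of a test sum to at most $3s$. Let $A_l$ consist
of the vectors $X^\pm(E_l/4,\,U/(12ks))$, where $U$ runs over the tests of class
$l$. Their norms are at most $1/3$. We make them rational at the end.

(a) Let
\[
W=\sum_j\varepsilon^{\beta_j}\Big(E_j+\sum_g g[\beta-\beta_j]\,E_{j,g}\Big).
\]
Every test $U$ of class $l$ satisfies
$\Re(\varepsilon^{-\beta_l}U\cdot W)\ge\eta$ and $|U\cdot W|\le3s$. For the last
row, note that a leaf which is true in the $j$-th copy has
$d=\beta_l-\beta_j$. By Lemma~\ref{pair}(b), and since
$\|W\|\le\sqrt{k(s+1)}\le ks$, the margin is at least $\gamma_0=1/(72k^3s^3)$.

(b) By Lemma~\ref{pair}(a), $\Re(\varepsilon^{-\alpha_l}U\cdot W)>0$ for every
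test $U$ of a class $l\in J$. In particular the numbers
$\rho_l=\Re(\varepsilon^{-\alpha_l}E_l\cdot W)$, $l\in J$, are positive. Choose
$j\in J$ with $\rho_j$ maximal, scale $W$ so that $\rho_j=1$, and put
$z_g=\varepsilon^{-\alpha_j}E_{j,g}\cdot W$. We claim that
\begin{equation}\label{false}
g[\alpha-\alpha_j]=0\quad\Longrightarrow\quad\Re z_g\le\frac{s_g}{2s},
\end{equation}
where $s_g$ is the number of nodes of the subtree rooted at $g$.

Let $g$ be a false leaf $x_{l,d}$. Then $l\in J$ and
$\omega=\varepsilon^{\alpha_l-\alpha_j-d}\ne1$. The last two rows of tests give
\[
\Re(\zeta z_g)>-\eta,\qquad
\Re(\zeta\overline\omega z_g)>-\eta\rho_l\ge-\eta,\qquad \zeta\in\{1,\i,-\i\}.
\]
So $z_g$ is within $2\eta$ of a real number $t\ge0$, and within $2\eta$ of the
ray through $\omega$. The distance from $t$ to that ray is at least
$t\sin\theta\ge2t/k$. Hence $t\le2k\eta$ and $|z_g|\le3k\eta=1/(2s)$.

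A false AND gate $g$ has a false child $h$, and $\Re z_g<\Re z_h+\eta$. A false
OR gate has only false children, and $\Re z_g<\sum_h\Re z_h+\eta$. Thus
\eqref{false} follows by induction. The first row gives $\Re z_o>1/2$, so the
root is true.

Finally, replace each example $X$ by the vertices of a rational cross-polytope
that contains $X$ and lies within distance $\gamma_0/2$ of it. The margin in (a)
remains at least $\gamma_0/2$. Property (b) is preserved because sectors are
convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{time}]
Suppose that such an algorithm exists, with $\delta<1$ rational. Building the
sets of Lemma~\ref{formula} and running the algorithm on them takes time at most
$k^{(1-\delta)r}(ks)^c$ for some constant $c\ge1$. Put $\kappa=\delta/4$, and fix
integers $B\ge8c/\delta$ and $L\ge3B/\kappa$.

Let $\Phi$ be a CNF formula with $m$ variables. We may assume that $m$ is large
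and divisible by $B$. Take the least $k$ with $k^{(1-2\kappa)r}\ge2^m$. The
assumptions on $r$ imply that, as $m\to\infty$,
\begin{equation}\label{size}
k\to\infty,\qquad k=2^{o(m)},\qquad k^{(1-2\kappa)r}=2^{m+o(m)} .
\end{equation}
We will encode a truth assignment in a permutation so that any $r$ of its values
nearly determine the assignment.

\emph{The code.} Split the variables into $B$ blocks of equal size. A
\emph{piece} is a block together with a truth assignment to its variables. Let
$p$ be the largest power of $1/2$ with $p\le k^{-(1-\kappa)/B}$. For every piece
$y$ and every $l\in\Z_k$, choose a set $H_{y,l}\subset\Z_k$ by including each
element with probability $p$, all choices being independent. Say that
$\alpha:J\to\Z_k$ \emph{admits} $y$ if $\alpha_l\in H_{y,l}$ for all $l\in J$.

There are at most $k^{2r}$ maps $\alpha$ with $|J|=r$. The probability that one
of them admits $L$ distinct pieces on the same block is at most
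\[
B\,k^{2r}\,2^{mL/B}\,p^{rL}\le B\,k^{2r-\kappa rL/B}\le B\,k^{-r}.
\]
Thus, with probability $1-o(1)$,
\begin{equation}\label{list}
\text{every map with $|J|=r$ admits fewer than $L$ pieces on each block.}
\end{equation}

\emph{The formula.} For a piece $y$ and $v\in\Z_k$, let
$G_{y,v}=\bigwedge_l\bigvee_{u\in H_{y,l}}x_{l,u-v}$. If $G_{y,v}[\alpha]=1$,
then $\alpha+v$ admits $y$. The converse holds when $J=\Z_k$. Define
\[
F=\bigvee_{v\in\Z_k}\ \bigwedge_I\ \bigvee_{\tau\in\{0,1\}^I}\
\bigwedge_C\ \bigvee_y\ G_{y,v}.
\]
Here $I$ runs over the sets of at most $BL^2$ variables of $\Phi$, and $C$ over
the clauses. The last OR is over the pieces $y$ that make a literal of $C$ true
and agree with $\tau$ wherever both are defined. Since $B$ and $L$ are
constants, $F$ has $s\le2^{m/B+o(m)}|\Phi|$ nodes. We apply
Lemma~\ref{formula} to $F$, with $\gamma=1/(144k^3s^3)$.

\emph{A satisfiable formula gives case {\rm(i)}.} Let $y_1,\dots,y_B$ be the
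pieces of a satisfying assignment. Join $l$ to $u$ if $u\in H_{y_b,l}$ for all
$b$. This is a random bipartite graph on $k+k$ vertices, with independent edges
of probability $p^B\ge2^{-B}k^{\kappa-1}$. By the theorem of Erd\H os and
R\'enyi \cite{ER}, such a graph has a perfect matching with probability $1-o(1)$
as soon as the edge probability is at least $2(\log k)/k$. A perfect matching is
a permutation $\beta$ that admits all the $y_b$. Then $F[\beta-v]=1$ for every
$v$: take this $v$ in the outer OR, and take each $\tau$ and $y$ from the
satisfying assignment. Lemma~\ref{formula}(a) gives case (i).

\emph{An unsatisfiable formula gives case {\rm(ii)}.} Assume \eqref{list}, and
suppose that some pair fits a set $J$ of size $r$. By Lemma~\ref{formula}(b),
$F[\alpha]=1$ for some $\alpha:J\to\Z_k$. Fix $v$ for which the corresponding
term of the outer OR is true. For any two distinct pieces on the same block that
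are admitted by $\alpha+v$, choose a variable on which they differ. By
\eqref{list}, these variables form a set $I$ of size at most $BL^2$. Let $\tau$
give a true term for this $I$. On each block, at most one admitted piece agrees
with $\tau$, and every clause is satisfied by one of these pieces. They extend
to a satisfying assignment of $\Phi$, a contradiction.

We have decided the satisfiability of $\Phi$ with bounded error. By
\eqref{size} and the inequality $(1-\delta)/(1-2\kappa)\le1-\delta/2$, the time
used is at most
\[
2^{(1-\delta/2)m+cm/B+o(m)}|\Phi|^{O(1)}\le2^{(1-\delta/4)m}|\Phi|^{O(1)} .
\]
This contradicts (H).
\end{proof}

\subsection{The accuracy}

One might still hope for a fast algorithm that classifies many of the points
without fitting whole classes. To exclude this we use the Label Cover theorem
\cite{ALMSS,Raz}, in the regular form of \cite{Fei}:

\smallskip
\emph{For every $\delta_0>0$ there is an integer $q$ for which the following
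problem is NP-hard. One is given a biregular bipartite graph with parts
$\mathcal U,\mathcal V$, and a map $\pi_{uv}$ of $\{1,\dots,q\}$ into itself for
each edge $uv$. A labelling $a$ of the vertices satisfies $uv$ if
$\pi_{uv}(a(u))=a(v)$. One must distinguish the case where some labelling
satisfies all edges from the case where none satisfies more than a fraction
$\delta_0$.}

\begin{theorem}\label{accuracy}
For every $\delta>0$ it is NP-hard, given $k$ and sets $(A_l)_{l\in\Z_k}$ of
equal cardinality, to distinguish the following cases:
\begin{enumerate}
\item[(i)] the sets are $k$-separable with margin $N^{-2}$;
\item[(ii)] for every $W$ and every map $\alpha:\Z_k\to\Z_k$, at most a fraction
$\delta$ of the examples $(X,l)$ satisfy $X\cdot W\in S_{\alpha_l}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $h\ge3/\delta$, and take $q$ as above for $\delta_0=1/(2h^2)$.
Fix a prime $p>\max(q,2h^2)$, and put $D=q^2h$ and $R=10pq$. All these numbers
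depend only on $\delta$.

Let $k=|\mathcal V|p^2$, and index the classes by the triples
$l=(v,c,d)\in\mathcal V\times\Z_p\times\Z_p$. Choose a bijection
$\iota:\mathcal V\times\Z_p\to\{0,\dots,k/p-1\}$. For a label $b$ put
\[
f_l(b)=\iota(v,c)+\frac kp\,(d+cb)\in\Z_k .
\]
Take basis vectors $E_{u,a}$, for $u\in\mathcal U$ and $1\le a\le q$. The set
$A_l$ consists of the vectors
\[
X_{l,u,t}=\sum_{a=1}^qR^{-t_a}\,\varepsilon^{f_l(\pi_{uv}(a))}E_{u,a},
\qquad u\text{ adjacent to }v,\quad t\in\{1,\dots,D\}^q,
\]
in which each root of unity is replaced by an element of $\mathbb Q(\i)$ at
distance at most $1/(Rk)$. These sets lie in the unit ball, have equal
cardinality, and can be computed in polynomial time.

Suppose that a labelling $a$ satisfies all edges. Then $\beta_l=f_l(a(v))$ is a
bijection from the classes onto $\Z_k$. For
$W=|\mathcal U|^{-1/2}\sum_uE_{u,a(u)}$, the neuron $(W,\beta)$ has margin at
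least $R^{-D}|\mathcal U|^{-1/2}/k$. This exceeds $N^{-2}$ for all large
instances.

Suppose now that no labelling satisfies more than a fraction $\delta_0$ of the
edges. Fix $W=(w_{u,a})$ and $\alpha$. A random example is given by independent
uniform choices of an edge $uv$, of $t$, and of $(c,d)$. Let $a=a(u,t)$ maximize
$R^{-t_a}|w_{u,a}|$, and put $b=\pi_{uv}(a)$. If this maximum is $0$, the example
is misclassified. Say that there is a \emph{tie} if another term exceeds $1/R$
times the maximum. Two given nonzero terms have ratio in $(1/R,R)$ with
probability at most $2/D$. So a tie has probability at most $q^2/D=1/h$.

If the maximum is positive and there is no tie, then
\[
X_{l,u,t}\cdot W=R^{-t_a}w_{u,a}\,\varepsilon^{f_l(b)}(1+\xi),\qquad
|\xi|\le\frac{2q}R=\frac1{5p}.
\]
Here $|\arg(1+\xi)|\le\pi/(10p)$, and $\theta\le\pi/(3p)$. If the example is
classified, it follows that $\psi=\arg w_{u,a}$ satisfies
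\begin{equation}\label{arc}
\operatorname{dist}\Big(\psi+\frac{2\pi}k\big(f_l(b)-\alpha_l\big),\ 2\pi\Z\Big)
<\frac\pi{2p}.
\end{equation}
For any label $b$ and real $\psi$, let $Q_v(b,\psi)$ be the set of pairs $(c,d)$
satisfying \eqref{arc}. If $b\ne b'$ and $(c,d)$ lies in
$Q_v(b,\psi)\cap Q_v(b',\psi')$, then $2\pi c(b-b')/p$ lies in a fixed open arc
of length $2\pi/p$. This determines $c$, so the intersection has at most $p$
elements.

Let $\Lambda_v$ be the set of labels $b$ such that $|Q_v(b,\psi)|\ge p^2/h$ for
some $\psi$. Then $|\Lambda_v|<2h$, since otherwise $2h$ of these sets would
cover at least $2p^2-\binom{2h}2p>p^2$ pairs. The label $b$ and the angle $\psi$
of a random example do not depend on $(c,d)$. Consequently
\[
\Pr(\text{the example is classified})\le\frac1h+\frac1h+\Pr(b\in\Lambda_v).
\]
Now label each $u$ by $a(u,t)$ with $t$ random, and each $v$ by a random element
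of $\Lambda_v$ (arbitrarily if $\Lambda_v$ is empty). The expected fraction of
satisfied edges is at least $\Pr(b\in\Lambda_v)/(2h)$. Hence
$\Pr(b\in\Lambda_v)\le2h\delta_0=1/h$, and the fraction of classified examples
is at most $3/h\le\delta$.
\end{proof}

\begin{remark}
In case (i), the rule \eqref{rule} classifies every example after at most $N^4$
corrections once it is given the permutation. The hardness is therefore due to
the permutation alone.
\end{remark}

\section{The cost of the permutations in the bicomplex case}\label{bicomplex}

Define $M_{\BC}(k,\gamma_1,\gamma_2)$ in the same way as $M(k,\gamma)$, using
bicomplex neurons and the margin $\gamma_1\e_1+\gamma_2\e_2$. Write
$M^-(k,\gamma)$ and $M^+(k,\gamma)$ for the left and right sides of
\eqref{main}.

\begin{theorem}
For $k\ge3$ and $0<\gamma_1,\gamma_2\le k^{-9/2}$,
\[
M^-(k,\gamma_1)+M^-(k,\gamma_2)\le M_{\BC}(k,\gamma_1,\gamma_2)
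\le M^+(k,\gamma_1)+M^+(k,\gamma_2).
\]
In particular,
$M_{\BC}(k,\gamma_1,\gamma_2)=(1+o(1))(k-1)!\,(\gamma_1^{-2}+\gamma_2^{-2})$ as
$k^{9/2}\max(\gamma_1,\gamma_2)\to0$.
\end{theorem}

\begin{proof}
For the upper bound, run the rule of Theorem~\ref{mistakes} independently in the
two idempotent components. Every bicomplex mistake is a mistake in at least one
of them.

For the lower bound, we return to the proof of Theorem~\ref{mistakes}. Whichever
$\beta$ is chosen at the end, $E_l\cdot W^*=\rho\varepsilon^{\beta_l}$, and
$\rho\sin\theta\ge2b\rho/k\ge\gamma$. So $E_l$ may be added to $A_l$ without
reducing the margin. We pad the two constructions with zero coordinates to a
common dimension.

First run the construction for $\gamma_1$ against the first component of the
current neuron, and present each chosen example $(X,l)$ as
$(X\e_1+E_l\e_2,\,l)$. Then run the construction for $\gamma_2$ against the
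second component, and present $(E_l\e_1+X\e_2,\,l)$. Every step is a mistake.
All the examples lie in the sets $A_{l,1}\e_1\oplus A_{l,2}\e_2$, whose
components have the required margins.
\end{proof}

\begin{remark}
In \cite[Theorem 4.5]{ADV} the bicomplex algorithm stops at the later of the two
complex stopping times. The numbers of mistakes add, because the two components
can be made to err at different steps.
\end{remark}

\begin{corollary}
Theorems~\ref{time} and~\ref{accuracy} hold for bicomplex neurons. They remain
true if the algorithm may assign to each class any of the $k^2$ pairs of
sectors.
\end{corollary}

\begin{proof}
Replace $A_l$ by $A_l\e_1\oplus A_l\e_2$. This increases the size polynomially,
and it preserves separability and the margin. If a bicomplex neuron classifies
the whole $l$-th set, its first component classifies $A_l$. For sets of equal
cardinality, the fraction of examples it classifies is at most that of its first
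component. Finally, case (ii) in both theorems allows arbitrary maps $\alpha$.
\end{proof}

\section{Conclusions and Future Work}

The permutation in the definition of $k$-separability cannot be removed cheaply
from the input of the complex and bicomplex perceptron algorithms. For small
margins its removal multiplies the mistake bound by $(k-1)!$, and under (H) no
algorithm improves the exponent of exhaustive search.

Two questions remain open. Corollary~\ref{large} reaches margins of order
$k^{-3/2}$, while the largest possible margin is $\sin(\pi/k)$, and we have not
determined $M(k,\gamma)$ in between. Also, one class can always be fitted, which
gives accuracy $1/k$ on separable sets of equal size, while
Theorem~\ref{accuracy} excludes constant accuracy. It would be interesting to
find the best accuracy, as a function of $k$, that can be reached in polynomial
time.

\end{document}
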